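\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bbR}{\mathbb{R}}

\title{A one-step proof of curvature-free rates for\\ Riemannian descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srinivasan and Wilson used an energy function to derive a curvature-free $O(1/k^{p-1})$ rate for forward and backward descent methods of order $p$ over geodesically convex functions. We prove both rates in a few lines by inspecting a single iteration, the one at which $k^{p-1}$ times the optimality gap is largest. Apart from the hypotheses, the proof needs only the Cauchy--Schwarz and Bernoulli inequalities. The backward rate is obtained with its original constant. The forward rate is false with a constant independent of the initial gap, as we show by example. We recover its original constant after a doubly logarithmic number of iterations, which is the best possible order, and from the first iteration for the proximal and cubic-regularised Newton methods. We also shorten the proof of the same authors' accelerated rate, restoring a necessary factor of $2$.
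\end{abstract}

\section{Introduction}

We consider how quickly a descent method minimises a geodesically convex ($g$-convex) function $f$ over a Riemannian manifold $\calM$. The rates of Zhang and Sra \cite{ZS} for first-order methods depend on a curvature bound. Bento, Ferreira and Melo \cite{BFM} gave rates without curvature constants under a sign condition on the curvature, and Mart\'inez-Rubio and Pokutta \cite{MP} include a curvature-independent analysis of gradient descent. Building on the Euclidean framework of Wilson, Mackey and Wibisono \cite{WMW}, Srinivasan and Wilson \cite[Theorem 2]{SW} stated a curvature-free rate for every method that satisfies a forward or backward descent inequality. That is their main theorem, and the one we reprove. Their argument weights the optimality gap by a rising factorial, bounds each increment of this energy with a Fenchel--Young lemma, estimates ratios of the weights, and sums the increments.

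A shorter, classical route reduces the problem to a scalar recursion for the gaps $\Delta_k$. The backward recursion can be solved by telescoping $\Delta_k^{-1/(p-1)}$ \cite[Chapter 2]{Polyak}, or by induction with a weighted AM--GM inequality \cite[Lemma A.1]{DG}. For the forward recursion, the tangent inequality behind the telescoping points the wrong way, and the proofs known to us add a further device. Nesterov and Polyak \cite{NP} control consecutive gaps through the initial gap. Attouch and Bolte \cite{AB} sort the iterations into two classes according to the ratio of consecutive terms; see also \cite[Lemma B.1]{DMP}. Recently, Liao and Zheng \cite[Lemma 9]{LZ} combined the increments of a negative power of $\Delta_k$ with those of $\log\Delta_k$.

We keep the classical link between gap and gradient, but apply it at one iteration only. That iteration is chosen so that the relative decrease of the gap is automatically small, and the same computation then serves both kinds of descent. Studying a sequence multiplied by a power of its index is familiar from Chung's lemma \cite{Chung}, and taking an extremal index is a standard substitute for induction. Our contribution is to observe that this choice makes the auxiliary potentials and recursion lemmas unnecessary, while giving exactly the constants of \cite{SW}.

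\subsection{Background}

\paragraph{Geodesics} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Riemannian inner product and norm, omitting the base point. The geodesic leaving $x$ with velocity $v$ reaches $\Exp_x(v)$ at time $1$. We work in a set $A\subseteq\calM$ in which any two points are joined by a unique geodesic, and this geodesic stays in $A$. There $\Log_x$ inverts $\Exp_x$, and $\|\Log_x(y)\|=d(x,y)$.

\paragraph{Convex functions} All functions below are differentiable. A function is $g$-convex on $A$ if it is convex along these geodesics. We use this only through the inequality
\begin{equation}\label{eq:convex}
f(y)\ge f(x)+\langle\grad f(x),\Log_x(y)\rangle,\qquad x,y\in A.
\end{equation}

\section{A one-step analysis of Riemannian descent methods}\label{sec:descent}

The class of methods and the assumptions are those of \cite{SW}.

\begin{definition}[$p$-descent algorithm]
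Let $p>1$ and $c>0$. An algorithm is a $p$-descent algorithm for $f$ if its iterates obey
\begin{equation}\label{eq:descent}
f(x_{j-1})-f(x_j)\ge c\,\|\grad f(x_i)\|^{p/(p-1)},\qquad j\ge1,
\end{equation}
either always with $i=j$ (\emph{forward} descent) or always with $i=j-1$ (\emph{backward} descent).
\end{definition}

\begin{itemize}
\item[(A$_1$)] The set $A$ is as in the background section, and $D:=\diam(A)$ is finite.
\item[(A$_2$)] The function $f$ attains its minimum at a point $x^\star\in A$.
\item[(A$_3$)] Every iterate belongs to $A$.
\end{itemize}
We ignore the trivial case $D=0$ and put
\[
\Delta_k=f(x_k)-f(x^\star),\qquad K=c^{1-p}D^p,\qquad n=\lceil p-1\rceil,\qquad q=\frac{p}{p-1}.
\]

\begin{theorem}[Curvature-free rate over $g$-convex functions]\label{thm:main}
Let $f$ be $g$-convex and assume \textup{(A$_1$)--(A$_3$)}. For every real $p>1$ and every $k\ge1$, the iterates of a $p$-descent algorithm satisfy
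\begin{align*}
\Delta_k&\le \Bigl(\frac nk\Bigr)^{p-1}K &&[\text{backward descent}],\\
\Delta_k&\le \Bigl(\frac nk\Bigr)^{p-1}\max\bigl\{(n+1)^{p-1}K,\ \Delta_1\bigr\} &&[\text{forward descent}].
\end{align*}
\end{theorem}

The complete proof opens Appendix~\ref{app:descent} and depends on no other result of this paper. The idea is as follows. At an index $j$ maximising $j^{p-1}\Delta_j$, the gap has just fallen by a fraction of at most $n/j$. A small decrease forces a small gradient, and a small gradient forces a small gap.

\paragraph{Remark} The proof in \cite{SW} is written for integer $p$, where $n=p-1$. It ends with the bounds $(p-1)^{p-1}K/k^{p-1}$ and $(p^2-p)^{p-1}K/k^{p-1}$. These are the bounds of Theorem~\ref{thm:main}, except that the second omits $\Delta_1$. The omission is an error: the forward estimate in \cite{SW} divides by a weight that vanishes at $k=0$, and is then summed from $k=0$. (The Euclidean forward bound in \cite[Theorem 2]{WMW} does depend on the initial gap.) The next proposition shows that no constant depending only on $p$, $c$ and $D$ is valid, even if a fixed number of initial iterations is discarded.

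\begin{proposition}[The forward rate must depend on the initial gap]\label{prop:counter}
Fix $p>1$ and $c>0$. Let $\calM=\bbR$, $A=[-1,1]$, $x_0=1$ and $f(x)=\cosh(\lambda x)$. For all sufficiently large $\lambda$, some $p$-forward descent algorithm with constant $c$ satisfies \textup{(A$_1$)--(A$_3$)} and
\[
\Delta_k\ge\cosh\sqrt\lambda-1\qquad\text{for all } k\le\frac{\log\lambda}{2\log(2q)}.
\]
\end{proposition}

Here $\log\lambda\sim\log\log\Delta_0$, so the forward bound of \cite{SW} can fail for a number of iterations of order $\log\log\Delta_0$. Up to a constant factor, it never fails for longer.

\begin{corollary}[The original forward constant]\label{cor:burn}
Under the hypotheses of Theorem~\ref{thm:main}, a $p$-forward descent algorithm satisfies
\begin{equation}\label{eq:original}
\Delta_k\le \frac{(n^2+n)^{p-1}K}{k^{p-1}}
\end{equation}
for all $k\ge1$ if $\Delta_1\le(n+1)^{p-1}K$. Without this condition, \eqref{eq:original} holds for all $k\ge4N+8(n+1)$, where $N$ is the least non-negative integer with $\Delta_0\le(n+1)^{(p-1)q^N}K$.
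\end{corollary}

\subsection*{Examples and their rates}

Each of the three methods treated in \cite{SW} keeps its rate, with the same constant, for all $k\ge1$. We assume $g$-convexity and (A$_1$)--(A$_3$). The smoothness conditions are recalled in Appendix~\ref{app:defs}, and the claims are checked in Appendix~\ref{app:examples}.
\begin{enumerate}
\item \emph{Gradient descent.} Let $f$ be $L$-$g$-smooth, $0<\eta<2/L$ and $x_{k+1}=\Exp_{x_k}(-\eta\grad f(x_k))$. Then $\Delta_k\le D^2/(ck)$ with $c=\eta(1-L\eta/2)$.
\item \emph{Proximal descent.} Let $\eta>0$, and let $x_{k+1}$ minimise $f(y)+d(y,x_k)^2/(2\eta)$ over $y\in\calM$. Then $\Delta_k\le4D^2/(\eta k)$.
\item \emph{Cubic-regularised Newton.} Let $f$ have a $\rho$-Lipschitz Hessian, let $M>\rho/2$ and $\theta\ge0$, and set
\[
m_k(s)=f(x_k)+\langle\grad f(x_k),s\rangle+\tfrac12\langle s,\Hess f(x_k)[s]\rangle+\tfrac M3\|s\|^3.
\]
Suppose the steps $s_k=\Log_{x_k}(x_{k+1})$ satisfy $m_k(s_k)\le m_k(0)$ and $\|\nabla m_k(s_k)\|\le\theta\|s_k\|^2$, conditions that come from \cite{ABBC}. Then $\Delta_k\le36D^3/(ck)^2$ with $c=(M/3-\rho/6)(\theta+\rho/2+M)^{-3/2}$.
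\end{enumerate}

\paragraph{Remark} For backward descent alone, the classical telescoping proof is of comparable length to ours. The saving is in the full theorem, where the forward case now costs two further sentences. Nothing is summed or propagated from one iteration to the next.

\section{The accelerated method for $g$-convex functions}\label{sec:acc}

The other $g$-convex guarantee in \cite{SW}, their Theorem 7, concerns a Nesterov-type scheme. Let $G_c$ be any map with $f(G_c(x))\le f(x)-c\|\grad f(x)\|^2$. Take $x_0\in A$ and $y_0=z_0\in A$. With the parameters of that theorem substituted, the scheme reads
\begin{equation}\label{eq:acc}
\begin{aligned}
x_{k+1}&=\Exp_{y_k}\Bigl(\frac{4}{k\delta_{k+1}+4}\Log_{y_k}(z_k)\Bigr),\qquad y_{k+1}=G_c(x_{k+1}),\\
z_{k+1}&=\Exp_{x_{k+1}}\Bigl(\frac{1}{\delta_{k+1}}\Log_{x_{k+1}}(z_k)-\frac{c(k+1)}4\grad f(x_{k+1})\Bigr).
\end{aligned}
\end{equation}
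(Their parameter $\alpha_{k+1}$ is printed with $\delta_k$. We read $\delta_{k+1}$, as their proof requires.) Write $r_k=\|\Log_{x_k}(z_k)-\Log_{x_k}(x^\star)\|^2$ and $E_0=4r_0/c$.

\begin{definition}[Valid distortion rate, after {\cite[Definition 3.2]{AS}}]
A number $\delta_{k+1}\ge1$ is a valid distortion rate if $\|\Log_{x_{k+1}}(z_k)-\Log_{x_{k+1}}(x^\star)\|^2\le\delta_{k+1}r_k$.
\end{definition}

\begin{theorem}[Accelerated rate]\label{thm:acc}
Let $f$ be $g$-convex, and run \eqref{eq:acc} with valid distortion rates. Under \textup{(A$_1$)--(A$_3$)}, for every $k\ge1$,
\[
f(y_k)-f(x^\star)\le\frac{2E_0}{k(k+1)}+\frac{8D^2(1-1/\delta_{\max})}{c(k+1)},\qquad\delta_{\max}=\max_{1\le t\le k}\delta_t.
\]
\end{theorem}

\paragraph{Remark} The proof, in Appendix~\ref{app:acc}, keeps the energy of \cite{AS,SW} and expands a single square, as in the usual Euclidean argument \cite{BG}. It reaches the same energy inequality as \cite{SW}. The bound printed there is smaller by a factor of about $2$, because its last step replaces $k(k+1)/2$ by $k^2$. That factor cannot be removed.

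\begin{proposition}[The factor $2$ is necessary]\label{prop:two}
For every $\gamma<2$ there is an instance of Theorem~\ref{thm:acc}, with $\calM=\bbR$ and all $\delta_t=1$, in which $f(y_k)-f(x^\star)>\gamma E_0/k^2$ for some $k$.
\end{proposition}

\section{Conclusion}

The curvature-free rates for forward and backward descent both follow from the descent inequality at one well-chosen iteration. The initial gap plays no role in the backward rate, and delays the forward rate by at most a doubly logarithmic number of iterations. Our treatment of the accelerated scheme still relies on an energy, and we do not know whether a one-step argument exists for it.

\begin{thebibliography}{99}
\bibitem{ABBC} N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. \emph{Mathematical Programming}, 188:85--134, 2021.
\bibitem{AS} K. Ahn and S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. In \emph{Conference on Learning Theory}, pages 84--118, 2020.
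\bibitem{AB} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Mathematical Programming}, 116:5--16, 2009.
\bibitem{BG} N. Bansal and A. Gupta. Potential-function proofs for gradient methods. \emph{Theory of Computing}, 15(4):1--32, 2019.
\bibitem{BFM} G. C. Bento, O. P. Ferreira and J. G. Melo. Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds. \emph{Journal of Optimization Theory and Applications}, 173:548--562, 2017.
\bibitem{Boumal} N. Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.
\bibitem{Chung} K. L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25:463--483, 1954.
\bibitem{DMP} L. Dello Schiavo, J. Maas and F. Pedrotti. Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239, 2023.
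\bibitem{DG} M. D\'iaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. arXiv:2105.07874, 2021.
\bibitem{LZ} F.-Y. Liao and Y. Zheng. Revisiting proximal bundle methods: improved rates under H\"older smoothness. arXiv:2609.15806, 2026.
\bibitem{MP} D. Mart\'inez-Rubio and S. Pokutta. Accelerated Riemannian optimization: handling constraints with a prox to bound geometric penalties. arXiv:2211.14645, 2022.
\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108:177--205, 2006.
\bibitem{Polyak} B. T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{SW} V. Srinivasan and A. Wilson. Sufficient conditions for non-asymptotic convergence of Riemannian optimisation methods. arXiv:2212.05972, 2022.
\bibitem{WMW} A. C. Wilson, L. Mackey and A. Wibisono. Accelerating rescaled gradient descent: fast optimization of smooth functions. In \emph{Advances in Neural Information Processing Systems} 32, 2019.
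\bibitem{ZS} H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In \emph{Conference on Learning Theory}, pages 1617--1638, 2016.
\end{thebibliography}

\appendix

\section{Further definitions}\label{app:defs}

These notions are needed only for the examples. Let $y=\Exp_x(s)$. The function $f$ is $L$-$g$-smooth if $f(y)\le f(x)+\langle\grad f(x),s\rangle+\frac L2\|s\|^2$ for all such $x$ and $s$. A $\rho$-Lipschitz Hessian enters through the Taylor estimates \cite[Corollary 10.56]{Boumal}
\begin{gather}
f(y)\le f(x)+\langle\grad f(x),s\rangle+\tfrac12\langle s,\Hess f(x)[s]\rangle+\tfrac\rho6\|s\|^3,\label{eq:taylor1}\\
\bigl\|P^{-1}\grad f(y)-\grad f(x)-\Hess f(x)[s]\bigr\|\le\tfrac\rho2\|s\|^2,\label{eq:taylor2}
\end{gather}
where the isometry $P$ is parallel transport from $x$ to $y$ along $t\mapsto\Exp_x(ts)$.

\section{Proofs for Section~\ref{sec:descent}}\label{app:descent}

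\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $j\in\{1,\dots,k\}$ maximising $j^{p-1}\Delta_j$. It suffices to bound this maximum, so we may assume $\Delta_j>0$. We have $j^{p-1}\Delta_j\ge(j-1)^{p-1}\Delta_{j-1}$, trivially so if $j=1$. Since $p-1\le n$, Bernoulli's inequality gives
\begin{equation}\label{eq:slow}
\Delta_j\ge\Bigl(1-\frac1j\Bigr)^{n}\Delta_{j-1}\ge\Bigl(1-\frac nj\Bigr)\Delta_{j-1}.
\end{equation}
Let $i\in\{j-1,j\}$ be the index in \eqref{eq:descent}. By \eqref{eq:convex} with $y=x^\star$ and Cauchy--Schwarz, $\Delta_i\le D\|\grad f(x_i)\|$. Applying \eqref{eq:descent} and then \eqref{eq:slow},
\begin{equation}\label{eq:chain}
\Delta_i^p\le D^p\|\grad f(x_i)\|^p\le K(\Delta_{j-1}-\Delta_j)^{p-1}\le K\Bigl(\frac{n\Delta_{j-1}}{j}\Bigr)^{p-1}.
\end{equation}
The gaps are non-increasing, so $0<\Delta_j\le\Delta_i$, and therefore
\begin{equation}\label{eq:key}
j^{p-1}\Delta_j\le n^{p-1}K\Bigl(\frac{\Delta_{j-1}}{\Delta_i}\Bigr)^{p-1}.
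\end{equation}
For backward descent the ratio $\Delta_{j-1}/\Delta_i$ equals $1$. For forward descent with $j\ge n+1$, it is at most $n+1$ by \eqref{eq:slow}. For forward descent with $j\le n$, we have directly $j^{p-1}\Delta_j\le n^{p-1}\Delta_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\lambda>1$ so large that $e^{q\sqrt\lambda}\ge2(1+c\lambda^q)$. Let the algorithm send $x$ to $x/(2q)$ if $x\ge2q/\sqrt\lambda$, and to the minimiser $0$ otherwise. The iterates stay in $A$. A step to $0$ satisfies the forward inequality because $f'(0)=0$. For any other step, $u=\lambda x/(2q)$ is at least $\sqrt\lambda$, and
\[
f\Bigl(\frac x{2q}\Bigr)+c\,\Bigl|f'\Bigl(\frac x{2q}\Bigr)\Bigr|^q=\cosh u+c\lambda^q\sinh^q u\le(1+c\lambda^q)e^{qu}\le\tfrac12e^{2qu}\le f(x).
\]
Thus the algorithm is a $p$-forward descent algorithm. While $(2q)^k\le\sqrt\lambda$, we have $x_k=(2q)^{-k}\ge1/\sqrt\lambda$, and so $\Delta_k\ge\cosh\sqrt\lambda-1$.
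\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:burn}]
The first claim is immediate from Theorem~\ref{thm:main}. For the second, the first two inequalities of \eqref{eq:chain} hold at every step and give $\Delta_t/K\le(\Delta_{t-1}/K)^{1/q}$. (This fast initial phase appears for $p=3$ in \cite{NP}.) Hence $\Delta_N\le(n+1)^{p-1}K$. Put $N'=N+2(n+1)$. Theorem~\ref{thm:main}, applied to the sequence started at $x_N$, gives $\Delta_{N'}\le(n/2)^{p-1}K$.

Now repeat the proof of Theorem~\ref{thm:main} for the sequence started at $x_{N'}$. If $j\le n+1$, the maximum is at most $(n(n+1)/2)^{p-1}K$. If $j\ge n+2$, then by \eqref{eq:slow} the ratio in \eqref{eq:key} is at most $(n+2)/2\le\frac34(n+1)$. In both cases,
\[
(k-N')^{p-1}\Delta_k\le\bigl(\tfrac34n(n+1)\bigr)^{p-1}K\qquad\text{for }k>N'.
\]
When $k\ge4N'$ we have $k-N'\ge\frac34k$, and \eqref{eq:original} follows.
\end{proof}

\subsection{Proofs for the examples}\label{app:examples}

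The descent inequalities below are verified as in \cite{SW,ABBC}. The only addition is the bound on $\Delta_1$ for the two forward methods.

\begin{proof}[Gradient descent]
Smoothness with $s=-\eta\grad f(x_k)$ is the backward inequality \eqref{eq:descent} with $p=2$ and $c=\eta(1-L\eta/2)$. Theorem~\ref{thm:main} gives the rate.
\end{proof}

\begin{proof}[Proximal descent]
First-order optimality gives $\Log_{x_{k+1}}(x_k)=\eta\grad f(x_{k+1})$. Comparing $x_{k+1}$ with the candidate $y=x_k$,
\[
f(x_k)-f(x_{k+1})\ge\frac{d(x_{k+1},x_k)^2}{2\eta}=\frac\eta2\|\grad f(x_{k+1})\|^2.
\]
This is forward descent with $p=2$, $c=\eta/2$ and $K=2D^2/\eta$. Comparing $x_1$ with the candidate $y=x^\star$ gives $\Delta_1\le D^2/(2\eta)\le K$, so \eqref{eq:original} holds for all $k\ge1$.
\end{proof}

\begin{proof}[Cubic-regularised Newton]
Put $\Lambda=\theta+\rho/2+M$. By \eqref{eq:taylor1} and $m_k(s_k)\le m_k(0)$,
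\[
f(x_k)-f(x_{k+1})\ge(M/3-\rho/6)\|s_k\|^3.
\]
Since $\nabla m_k(s)=\grad f(x_k)+\Hess f(x_k)[s]+M\|s\|s$, the bound on $\nabla m_k(s_k)$ and \eqref{eq:taylor2} give $\|\grad f(x_{k+1})\|\le\Lambda\|s_k\|^2$. Together these yield forward descent with $p=3$ and $c=(M/3-\rho/6)\Lambda^{-3/2}\le\Lambda^{-1/2}$. Finally, $\|s_0\|\le D$ implies
\[
\Delta_1\le D\|\grad f(x_1)\|\le\Lambda D^3\le c^{-2}D^3=K,
\]
so \eqref{eq:original} holds for all $k\ge1$.
\end{proof}

\section{Proofs for Section~\ref{sec:acc}}\label{app:acc}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Normalise $f(x^\star)=0$, and set $W_k=k(k+1)/2$ and $E_k=W_kf(y_k)+4r_k/c$. Fix $k\ge0$ and abbreviate
\[
x=x_{k+1},\quad\delta=\delta_{k+1},\quad g=\grad f(x),\quad u=\delta^{-1}\Log_x(z_k),\quad v=\Log_x(x^\star).
\]
The update for $z_{k+1}$ gives
\begin{equation}\label{eq:square}
\frac4c\,r_{k+1}=\frac4c\|u-v\|^2+2(k+1)\langle g,v-u\rangle+\frac{c(k+1)^2}{4}\|g\|^2.
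\end{equation}
By convexity of the squared norm and validity of $\delta$,
\[
\|u-v\|^2\le\delta^{-1}\|\Log_x(z_k)-v\|^2+(1-\delta^{-1})\|v\|^2\le r_k+(1-\delta^{-1})D^2.
\]
The position of $x$ on the geodesic from $y_k$ to $z_k$ gives $k\Log_x(y_k)=-4u$, including when $k=0$. Using \eqref{eq:convex} twice, then $f(x)\ge0$, then the defining property of $G_c$,
\begin{align*}
2(k+1)\langle g,v-u\rangle&=2(k+1)\langle g,v\rangle+W_k\langle g,\Log_x(y_k)\rangle\\
&\le-2(k+1)f(x)+W_k\bigl(f(y_k)-f(x)\bigr)\\
&\le W_kf(y_k)-W_{k+1}f(x)\\
&\le W_kf(y_k)-W_{k+1}f(y_{k+1})-cW_{k+1}\|g\|^2.
\end{align*}
Insert both estimates in \eqref{eq:square}. As $W_{k+1}\ge(k+1)^2/4$, we obtain
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k+\frac4c\bigl(1-\delta_{k+1}^{-1}\bigr)D^2.
\end{equation}
Summing gives $W_kf(y_k)\le E_0+(4k/c)(1-1/\delta_{\max})D^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
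Fix an integer $J\ge4$, let $T$ be a large integer, and put $s=4/(JT)$. Take $c=1$, $x^\star=0$ and $x_0=y_0=z_0=1$, so that $E_0=4$. For a number $Y>0$ chosen below, define
\[
f(x)=\begin{cases}0,&x\le0,\\ x^2/4,&0\le x\le2s,\\ sx-s^2,&x\ge2s,\end{cases}
\qquad
G_1(x)=\begin{cases}x,&x\le0,\\ 0,&0<x<3s,\\ x-s,&x\ge3s,\ x\ne1,\\ -Y,&x=1.\end{cases}
\]
Then $f$ is convex and differentiable, and $f(G_1(x))\le f(x)-f'(x)^2$ in each case. The scheme becomes
\[
x_{k+1}=\frac{ky_k+4z_k}{k+4},\qquad y_{k+1}=G_1(x_{k+1}),\qquad z_{k+1}=z_k-\frac{k+1}4f'(x_{k+1}).
\]
With $\delta_t=1$, the derivation of \eqref{eq:energy} needs no diameter bound and shows that $|z_k|\le1$. All iterates therefore lie in $A=[-Y-1,1]$.

The first step gives $y_1=-Y$ and $z_1=1-s/4$. For as long as the subsequent points $x_{k+1}$ are non-positive, $z_{k+1}=z_1$ and $z_1-y_{k+1}=\frac k{k+4}(z_1-y_k)$. Choose $Y$ so that $(z_1+Y)\prod_{k=1}^{T-1}\frac k{k+4}=z_1$. Then $y_T=0$ and $z_T=z_1$.

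Let $T\to\infty$ with $J$ fixed. Induction on $i=1,\dots,J$ gives
\[
Tx_{T+i}\to\frac4J+\frac4J\sum_{l=1}^i(J-l),\qquad Ty_{T+i}\to\frac4J\sum_{l=1}^i(J-l),\qquad z_{T+i}\to1-\frac iJ.
\]
Indeed, the first limit follows from the previous step and is at least $4>12/J=3sT$. So for large $T$ we have $3s\le x_{T+i}<1$, whence $f'(x_{T+i})=s$ and $y_{T+i}=x_{T+i}-s$. This gives the other two limits. In particular $Ty_{T+J}\to2(J-1)$, and
\[
(T+J)^2f(y_{T+J})\to8-\frac8J-\frac{16}{J^2}.
\]
For large $J$ this limit exceeds $4\gamma=\gamma E_0$.
\end{proof}

\end{document}
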